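\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\CC}{\mathfrak{C}_M}
\newcommand{\DD}{\mathfrak{D}_M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\Inf}{Inf}

\begin{document}

\title[MDP Abstractions from One Trajectory]{MDP Abstractions from One Trajectory: Dissipative Stochastic Networks with Unknown Interconnections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how the amount of data needed to build a finite Markov decision process (MDP) for a stochastic network grows with the number $M$ of subsystems, when the dynamics, the noise laws and the interconnection are all \emph{unknown}. Subsystems have a compact convex state set of fixed dimension, independent noises and arbitrarily many neighbours. The network has a fixed number of input values. The error is the root-mean-square mismatch per subsystem after a warm-up, and its tolerance $\eps$ is fixed. We first assume that incremental storage functions fulfilling the usual dissipativity-type compositional condition merely \emph{exist}, with a known decay rate and known quadratic bounds. Then one trajectory of length $O(M)$ yields a finite MDP that stays $\eps$-close to the network, with high probability, over horizons exponential in $M$. For small $\eps$ the order $M$ is optimal. We next assume only mean-square contraction of the whole network. The optimal length is then $M^{\Theta(\sigma^2/\eps^2)}$ for small $\eps/\sigma$, where $\sigma^2$ bounds the one-step variance of each subsystem. Both lower bounds allow resets and replayed noise. Exponentially many samples become necessary if the noises may be dependent, or if each subsystem has its own free input. The results concern data only, and no efficient algorithm is claimed.
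\end{abstract}

\maketitle

\section{Introduction}

Finite MDPs allow one to reason formally about stochastic systems with continuous states, provided that the distance between trajectories of the two models can be bounded~\cite{APLS,JP}. For networks, dissipativity theory supplies such bounds from local ingredients. One needs a storage function and a quadratic supply rate for each subsystem, and one matrix inequality involving the interconnection~\cite{LSZ}.

When no model is available, the abstraction has to come from data; see the survey~\cite{Survey}. Scenario methods for monolithic systems~\cite{LSFZ} cover the state set by samples, so their cost is exponential in its dimension. Lavaei~\cite{Lav} avoids this cost for networks by sampling subsystems separately and composing the resulting storage functions. That scheme requires a known coupling matrix, subsystems that can be reset and driven through their internal inputs, and the same noise realization at different states. Its cost is still exponential in the number of internal inputs of a subsystem. It thus leaves a basic question open: does the saving come from being able to take the network apart, or from dissipativity itself?

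We show that dissipativity itself removes the exponential cost. We consider $M$ subsystems with a compact convex state set of fixed dimension and independent noises, controlled through a fixed number of network-wide input values. The accuracy $\eps$ is fixed and refers to the root-mean-square error per subsystem, after a warm-up whose length does not depend on $M$. Our contributions are the following.
\begin{enumerate}
\item[(i)] Suppose that an incremental dissipativity certificate exists, of which only the decay rate and the quadratic bounds are known. Then $O(M)$ consecutive transitions of the intact network suffice, however many neighbours the subsystems have (Theorem~\ref{thm:diss}). The probability of an error above $\eps$ is exponentially small in $M$ per time step.
\item[(ii)] Suppose only that the network contracts in mean square, with known constants. Then $M^{O(\sigma^2/\eps^2)}$ transitions suffice for the same guarantee, where $\sigma^2$ bounds the one-step variance of each subsystem (Theorem~\ref{thm:contr}).
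\item[(iii)] For small $\eps$ (relative to $\sigma$ in (ii)), the order $M$ in (i) and the order of the exponent in (ii) are optimal, even with resets and replayed noise (Theorem~\ref{thm:low}). Dependent noises, or one free input per subsystem, force exponentially many samples (Proposition~\ref{prop:nec}).
\end{enumerate}
Hence a compositional certificate lowers the sample complexity even if it is never found. The reason is that the compositional inequality bounds the total \emph{trace} of the quadratic forms through which subsystems sense the network. Along its trajectories, most subsystems then depend approximately on a bounded number of linear combinations of the states. Unlike~\cite{Lav}, we assume the certificate to exist and do not verify it. Our constants are large, and our estimator searches a very large finite set.

Several data-driven works are close to ours. Unknown topologies are allowed in~\cite{SNL,ZNL}, but data are still collected over the state and internal input sets of each subsystem. The factored abstractions of~\cite{NMSA} use independent noises and collect data for each of exponentially many cells. The single-trajectory bounds of~\cite{ZSM} involve sup-norm entropy, which for Lipschitz dynamics is exponential in the dimension. For \emph{static} Lipschitz regression, Bizeul and Klartag~\cite{BK} obtain an exponent of order $1/\eps^2$ under Gaussian and certain other log-concave laws, and Liu~\cite{Liu} treats vector outputs under known product laws. Result (ii) is a dynamical counterpart of these and, like them, relies on low-degree truncation~\cite{LMN}. Here the state distribution is itself produced by the unknown dynamics, and it need not be log-concave, a product, or absolutely continuous. We are not aware of an earlier polynomial sample bound for abstractions of either class of networks. Other borrowed ideas are credited where they are used.

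\section{Discrete-Time Stochastic Control Systems}

\subsection{Notation and Preliminaries}
The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. For a vector with $M$ blocks we put $\|x\|_M:=\|x\|/\sqrt M$. This is the natural scale, since rounding each block by $\rho$ can already cause a Euclidean error $\rho\sqrt M$. Lipschitz constants of functions of the network state refer to $\|\cdot\|_M$ unless stated otherwise.

Let $X_\circ\subset\R^n$ be compact and convex, with nonempty interior and diameter $1$. We choose coordinates such that $\pm\frac12\mathbf e\in X_\circ$, where $\mathbf e$ is the first unit vector, and we set $X:=X_\circ^M$. The quadratic Wasserstein distances on $(X_\circ,\|\cdot\|)$ and $(X,\|\cdot\|_M)$ are $W_\circ$ and $W$. Both are at most $1$. For product measures, $W^2$ is the average of the $M$ marginal values of $W_\circ^2$. If $F$ is $\ell$-Lipschitz, Minkowski's inequality gives
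\begin{equation}\label{eq:transfer}
\|F\|_{L^2(\mu)}\le\|F\|_{L^2(\mu')}+\ell\,W(\mu,\mu').
\end{equation}
A Euclidean ball of radius $R$ in dimension $r$ contains a $\theta$-net of at most $(1+2R/\theta)^r$ points. We use Chernoff's bound in the following form: if $\log\EE e^{tY}\le at+Bt^2$ for all $t\ge0$, then $\PP\{Y>a+u\}\le e^{-u^2/(4B)}$ for $u>0$. Constants denoted by $C$ never depend on $M$, on the confidence level, or on the particular network.

\subsection{Interconnected Systems}
\begin{definition}\label{def:net}
Let $U$ be a set of $m$ input values. A \emph{network} $f$ consists of Borel maps $f_i:X\times U\times[0,1]\to X_\circ$ and evolves by
\begin{equation*}
x_i(k+1)=f_i\big(x(k),\nu(k),\varsigma_i(k)\big),\qquad i=1,\dots,M,
\end{equation*}
where the $\varsigma_i(k)$ are independent and uniform on $[0,1]$.
\end{definition}
Every law on a standard Borel space is an image of the uniform one, so the noises may have arbitrary unknown laws and need not be additive. An input value may stand for a whole pattern of local inputs or local feedback laws.

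We write $\T_i^f(x,\nu)$ for the law of $f_i(x,\nu,\varsigma_i)$ and $\T^f(x,\nu)$ for the product of these laws. For an input word $w$, $\T^f_w(x)$ is the law of the state reached from $x$ under $w$, and $\mu^f_w:=\T^f_w(0)$.

\subsection{Finite Markov Decision Processes}
A finite MDP $\hat\Lambda$ consists of a finite set $\hat X\subset X$, a Borel quantizer $\mathcal P:X\to\hat X$, and laws $\hat\T(\hat x,\nu)$ on $\hat X$. A \emph{coupling} of $f$ and $\hat\Lambda$ is a stochastic kernel from $X\times\hat X\times U$ to $X\times\hat X$ with marginals $\T^f(x,\nu)$ and $\hat\T(\hat x,\nu)$.

\begin{definition}\label{def:abs}
A finite MDP is an \emph{$(\eps,\delta,H)$-abstraction} of $f$ if some coupling has the following property. Start the network at time $-H$ in any state, put $\hat x(0)=\mathcal P(x(0))$, and let the pair follow the coupling from time $0$ on. Let the inputs be chosen by any randomized policy that depends on the joint history. Then
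\begin{equation*}
\PP\Big\{\max_{0\le k\le\mathcal T}\|x(k)-\hat x(k)\|_M>\eps\Big\}\le\delta\,\mathcal T\qquad\text{for all }\mathcal T\ge1 .
\end{equation*}
\end{definition}

\begin{remark}
As with the shared noise in~\cite{Lav}, the coupling involves the unknown dynamics. It serves to compare probabilities of the two models. Input sequences designed on $\hat\Lambda$ can be applied directly, but we do not claim that the coupling can be run online.
\end{remark}

Our abstractions are of the usual grid type. Given $\rho>0$, fix a Borel map $\mathcal P_\circ:X_\circ\to X_\circ$ with at most $(1+2/\rho)^n$ values that moves points by at most $\rho$, and let $\mathcal P$ apply it to each block. For a network $g$, the finite MDP $\hat\Lambda^g$ has the transitions $\hat x\mapsto\mathcal P(g(\hat x,\nu,\varsigma))$. Its kernel $\hat\T^g$ is the product of its marginals $\hat\T^g_i$.

\section{Stochastic Storage and Bisimulation Functions}

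We fix $\alpha\in(0,1)$ and $\kappa\ge1$, and put $\lambda:=\sqrt\alpha$. The next two definitions are the conditions of~\cite{Lav}, imposed between two copies of the network, with zero offset and with a quadratic upper bound. Incremental conditions of this kind underlie the model-based construction in~\cite{LSZ}.

\begin{definition}
A network is \emph{contractive}, written $f\in\CC$, if there is a Borel function $\mathcal V$ such that, for all $x,y\in X$ and $\nu\in U$,
\begin{gather*}
\|x-y\|^2\le\mathcal V(x,y)\le\kappa^2\|x-y\|^2,\\
\EE\,\mathcal V\big(f(x,\nu,\varsigma),f(y,\nu,\varsigma)\big)\le\alpha\mathcal V(x,y).
\end{gather*}
For $\sigma\in(0,1]$, we write $f\in\CC(\sigma)$ if moreover the covariance of every $\T^f_i(x,\nu)$ has trace at most $\sigma^2$. Thus $\CC(1)=\CC$.
\end{definition}

\begin{definition}
A network is \emph{dissipative}, written $f\in\DD$, if there are matrices $\mathcal M_i\in\R^{p_i\times nM}$, symmetric matrices $\mathcal Z_i$, and Borel functions $\mathcal S_i$ such that, for all $i$, $x,y\in X$ and $\nu\in U$,
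\begin{gather}
\|x_i-y_i\|^2\le\mathcal S_i(x_i,y_i)\le\kappa^2\|x_i-y_i\|^2,\notag\\
\EE\,\mathcal S_i\big(f_i(x,\nu,\varsigma_i),f_i(y,\nu,\varsigma_i)\big)\le\alpha\mathcal S_i(x_i,y_i)+(x-y)^\top\mathcal R_i(x-y),\label{eq:storage}\\
\sum_{i=1}^M\mathcal R_i\preceq0,\qquad\text{where }\ \mathcal R_i:=\begin{bmatrix}\mathcal M_i\\E_i\end{bmatrix}^\top\mathcal Z_i\begin{bmatrix}\mathcal M_i\\E_i\end{bmatrix},\quad E_ix:=x_i.\label{eq:lmi}
\end{gather}
\end{definition}
Here $d_i=\mathcal M_ix$ is the internal input of subsystem $i$, and $\mathcal M=[\mathcal M_1;\dots;\mathcal M_M]$ is the coupling matrix. Inequality~\eqref{eq:lmi} is the compositional condition $[\mathcal M;I]^\top\mathcal Z_{cmp}[\mathcal M;I]\preceq0$ of~\cite{Lav}. The dimensions $p_i$ are unrestricted, and none of $\mathcal M_i,\mathcal Z_i,\mathcal S_i,\mathcal V$ is known.

\begin{lemma}\label{lem:basic}
\emph{(a)} One has $\DD\subset\CC$. For $f\in\DD$ there are matrices $Q_i\succeq0$ with
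\begin{equation*}
W_\circ^2\big(\T_i^f(x,\nu),\T_i^f(y,\nu)\big)\le(x-y)^\top Q_i(x-y),\qquad\sum_{i=1}^M\tr Q_i\le\kappa^2nM.
\end{equation*}
\emph{(b)} For $f\in\CC$ there is a metric $\mathsf d$ with $\|x-y\|_M\le\mathsf d(x,y)\le\kappa\|x-y\|_M$ and $\EE\,\mathsf d^2(f(x,\nu,\varsigma),f(y,\nu,\varsigma))\le\alpha\,\mathsf d^2(x,y)$. In particular,
\begin{equation}\label{eq:forget}
W\big(\T_w^f(x),\T^f_w(y)\big)\le\kappa\lambda^{|w|}\|x-y\|_M .
\end{equation}
\end{lemma}
\begin{proof}
(a) Summing~\eqref{eq:storage} shows that $\mathcal V=\sum_i\mathcal S_i$ is admissible. Put $Q_i:=\alpha\kappa^2E_i^\top E_i+\mathcal R_i$. The Wasserstein bound follows from~\eqref{eq:storage}. It forces $Q_i\succeq0$, because $X-X$ contains a neighbourhood of $0$. By~\eqref{eq:lmi}, $\sum_iQ_i\preceq\kappa^2I$, and we take traces.

(b) Let $\mathsf d_0(x,y):=\|x-y\|_M$ and
\[
\mathsf d_{j+1}(x,y):=\max\Big\{\mathsf d_0(x,y),\ \lambda^{-1}\max_{\nu}\big(\EE\,\mathsf d_j^2(f(x,\nu,\varsigma),f(y,\nu,\varsigma))\big)^{1/2}\Big\}.
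\]
By induction these are metrics, they increase with $j$, and $\mathsf d_j^2\le\mathcal V/M$. Their limit has the stated properties by monotone convergence.
\end{proof}

The next lemma needs no regularity in the noise. Its second part is the standard martingale argument for contracting chains; cf.~\cite{DGW}.

\begin{lemma}\label{lem:conc}
Let $F$ be $\ell$-Lipschitz, $s>0$ and $t\in\R$.

\emph{(a)} If $Y$ has $M$ independent blocks, each in a compact set of diameter at most $\sqrt2$, then
\[
\log\EE e^{t(F(Y)-\EE F(Y))}\le|t|s+\frac{\ell^4t^2}{32s^2M}.
\]

\emph{(b)} If $f\in\CC$, $w\in U^H$, $x\in X$ and $Y\sim\T^f_w(x)$, then
\[
\log\EE e^{t(F(Y)-\int F\,d\mu^f_w)}\le|t|\big(s+\kappa\lambda^H\ell\big)+\frac{H^3\kappa^4\ell^4t^2}{32s^2M}.
\]
\end{lemma}
\begin{proof}
(a) Let $\mathsf h(y,z)$ count the blocks in which $y$ and $z$ differ, and let $a:=\ell^2/(2sM)$. Then $F(y)-F(z)\le\ell\sqrt{2\mathsf h(y,z)/M}\le s+a\mathsf h(y,z)$. Hence $\tilde F(y):=\min_z\{F(z)+a\mathsf h(y,z)\}$ satisfies $F-s\le\tilde F\le F$. Changing one block changes $\tilde F$ by at most $a$. The bounded differences inequality~\cite{McD} gives $\log\EE e^{t(\tilde F-\EE\tilde F)}\le Ma^2t^2/8$, and the claim follows.

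(b) By~\eqref{eq:forget}, the conditional expectation of $F(Y)$ given an intermediate state is $\kappa\ell$-Lipschitz in that state. Apply (a) conditionally, with $s/H$ in place of $s$, to each of the $H$ martingale increments. Finally, $|\EE F(Y)-\int F\,d\mu_w^f|\le\kappa\lambda^H\ell$ by~\eqref{eq:forget}.
\end{proof}

Up to the end of Section~\ref{sec:contr}, we fix $\eps\in(0,1)$ and set
\begin{equation}\label{eq:par}
\begin{gathered}
\eta:=\frac{(1-\lambda)\eps}{18\kappa},\qquad\rho:=\frac{\eta}{\kappa+1},\qquad H:=\min\{j\ge1:4\kappa^2\lambda^j\le\eta^2\},\\
c:=\frac{\eta^8}{32H^3\kappa^8},\qquad\delta_M:=2m^{H+1}e^{-cM}.
\end{gathered}
\end{equation}
Only $\delta_M$ depends on $M$. For $f,g\in\CC$, define
\begin{equation*}
e_{f,g}(x,\nu):=W\big(\T^f(x,\nu),\T^g(x,\nu)\big),\qquad
\Delta(f,g):=\max_{w\in U^H,\,\nu\in U}\|e_{f,g}(\cdot,\nu)\|_{L^2(\mu_w^f)}.
\end{equation*}
The function $e_{f,g}(\cdot,\nu)$ is $2\kappa$-Lipschitz with values in $[0,1]$. The quantity $\Delta$ compares two networks only on finitely many state distributions. The next theorem shows that this is enough, even under feedback.

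\begin{theorem}\label{thm:close}
If $f,g\in\CC$ and $\Delta(f,g)\le12\eta$, then $\hat\Lambda^g$ is an $(\eps,\delta_M,H)$-abstraction of $f$.
\end{theorem}
\begin{proof}
Given $(x,\hat x,\nu)$, proceed independently for each $i$. Draw $\varsigma_i$, and put $y_i:=g_i(x,\nu,\varsigma_i)$ and $\hat x_i^+:=\mathcal P_\circ(g_i(\hat x,\nu,\varsigma_i))$. Then draw $x_i^+$ given $y_i$ so that $(x_i^+,y_i)$ is an optimal coupling of $\T_i^f(x,\nu)$ and $\T_i^g(x,\nu)$. Optimal couplings can be selected measurably~\cite[Corollary~5.22]{Vil}, so this defines a coupling of $f$ and $\hat\Lambda^g$.

Let $\mathsf d$ be the metric of Lemma~\ref{lem:basic} for $g$, and let $V_k:=\mathsf d(x(k),\hat x(k))$. Let $\mathcal F_k$ be the history up to and including $\nu(k)$. By the triangle inequality,
\[
\EE[V_{k+1}\mid\mathcal F_k]\le\kappa\,e_{f,g}(x(k),\nu(k))+\lambda V_k+\kappa\rho .
\]
Given $\mathcal F_k$, $V_{k+1}$ is a $\sqrt2\kappa$-Lipschitz function of the independent pairs $(x_i^+,\hat x_i^+)$. By Lemma~\ref{lem:conc}(a) with $s=\kappa\eta$, it exceeds its conditional mean by more than $2\kappa\eta$ with probability at most $e^{-2\eta^4M}\le e^{-cM}$.

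Let $B_\nu:=\{x:e_{f,g}(x,\nu)>15\eta\}$. Lemma~\ref{lem:conc}(b) with $\ell=2\kappa$ and $s=\eta$ gives $\T^f_w(x)(B_\nu)\le e^{-cM}$ for all $x\in X$ and $w\in U^H$. Under any policy, $x(j+1)$ has conditional law $\T^f(x(j),\nu(j))$ given $\mathcal F_j$. Conditioning backwards in time therefore yields, for $k\ge0$,
\[
\PP\big\{(\nu(k-H),\dots,\nu(k-1))=w,\ x(k)\in B_\nu\big\}\le\EE\,\T^f_w(x(k-H))(B_\nu)\le e^{-cM}.
\]
Sum over $w$, $\nu$ and $k<\mathcal T$. Outside an event of probability $\delta_M\mathcal T$, we obtain
\[
V_{k+1}\le\lambda V_k+18\kappa\eta=\lambda V_k+(1-\lambda)\eps\qquad\text{for all }0\le k<\mathcal T.
\]
Since $V_0\le\kappa\rho\le\eps$, it follows that $\|x(k)-\hat x(k)\|_M\le V_k\le\eps$ for $k\le\mathcal T$.
\end{proof}

\section{Data-Driven Construction of Finite MDPs}

A \emph{dictionary} for a class $\mathfrak F\subset\CC$ is a finite set $\mathcal G\subset\mathfrak F$ such that $\min_{g\in\mathcal G}\Delta(f,g)\le\eta$ for every $f\in\mathfrak F$. It is fixed before any data are seen. In this section we select a good element of a dictionary from one trajectory. The rule is a minimum distance estimate in the spirit of Yatracos~\cite{Yat}, based on the following tests.

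\begin{lemma}\label{lem:test}
For finitely supported laws $p,p'$ on $X_\circ$, there is a continuous function $\phi_{p,p'}:X_\circ\to[-1,1]$ such that every law $\pi$ on $X_\circ$ satisfies
\[
\tfrac12W_\circ^2(p,p')-W_\circ^2(\pi,p')\le\int\phi_{p,p'}\,d\pi\le W_\circ^2(\pi,p).
\]
\end{lemma}
\begin{proof}
Linear programming duality gives functions $a,b$ on the supports of $p,p'$ with $a(z)+b(z')\le\frac12\|z-z'\|^2$, $\int a\,dp=0$ and $\int b\,dp'=\frac12W_\circ^2(p,p')$. Put $\phi_{p,p'}(y):=\min_z\{\|y-z\|^2-a(z)\}$. Since $\frac12\|z-z'\|^2\le\|y-z\|^2+\|y-z'\|^2$, we have
\[
b(z')-\|y-z'\|^2\le\phi_{p,p'}(y)\le\|y-z\|^2-a(z)
\]
for all $z,z'$ in the supports. Integrate against optimal couplings of $\pi$ with $p'$ and with $p$. Taking point masses for $\pi$ gives the range.
\end{proof}

The experiment starts in an arbitrary state and applies each word $v=(w,\nu)\in U^H\times U$ consecutively $L$ times. It has $N=(H+1)m^{H+1}L$ transitions. In the $j$th repetition of $v$, let $\bar x^{v,j}$ be the state after $w$, and $\bar y^{v,j}$ its successor. For $g,g'\in\mathcal G$, put
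\[
\Upsilon_v(g,g'):=\frac1{LM}\sum_{j=1}^L\sum_{i=1}^M\phi_{p_{ij}(g),\,p_{ij}(g')}\big(\bar y^{v,j}_i\big),\qquad p_{ij}(g):=\hat\T^g_i\big(\mathcal P(\bar x^{v,j}),\nu\big).
\]
We choose, with ties broken in a fixed order,
\begin{equation}\label{eq:sop}
g^*\in\operatorname*{arg\,min}_{g\in\mathcal G}\ \max_{g'\in\mathcal G,\ v\in U^{H+1}}\Upsilon_v(g,g').
\end{equation}
In the next theorem each transition counts as $M$ observations. This factor is needed to reach the optimal order.

\begin{theorem}\label{thm:select}
Let $\mathcal G$ be a dictionary for $\mathfrak F\subset\CC$, let $\beta\in(0,1)$, and let
\[
L=\Big\lceil\frac1{cM}\log\frac{4m^{H+1}|\mathcal G|^2}{\beta}\Big\rceil.
\]
For every $f\in\mathfrak F$, with probability at least $1-\beta$, $\hat\Lambda^{g^*}$ is an $(\eps,\delta_M,H)$-abstraction of $f$.
\end{theorem}
\begin{proof}
Let $\bar\Upsilon_v(g,g')$ be obtained from $\Upsilon_v(g,g')$ by replacing each summand with the integral of its test function against $\T^f_i(\bar x^{v,j},\nu)$. Their difference is an average of $LM$ martingale differences, each with a conditional range of length at most $2$. By the Azuma--Hoeffding inequality,
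\begin{equation}\label{eq:E1}
|\Upsilon_v(g,g')-\bar\Upsilon_v(g,g')|\le\eta^2
\end{equation}
fails with probability at most $2e^{-\eta^4LM/2}\le2e^{-cLM}$.

Write $\|F\|_v^2:=\frac1L\sum_jF(\bar x^{v,j},\nu)^2$. Apply Lemma~\ref{lem:conc}(b) to $e_{f,g}^2(\cdot,\nu)$, with $\ell=4\kappa$ and $s=\eta^2$, conditionally on the past at the start of each repetition. Multiplying these $L$ bounds and using Chernoff's bound shows that
\begin{equation}\label{eq:E2}
\Big|\|e_{f,g}\|_v^2-\|e_{f,g}(\cdot,\nu)\|^2_{L^2(\mu^f_w)}\Big|\le3\eta^2
\end{equation}
fails with probability at most $2e^{-cLM}$. Hence \eqref{eq:E1} and \eqref{eq:E2} hold for all $g,g',v$ with probability at least $1-\beta$. We work on this event.

Put
\begin{align*}
\hat e_g(x,\nu)&:=W\big(\T^f(x,\nu),\hat\T^g(\mathcal P(x),\nu)\big),\\
\hat e_{g,g'}(x,\nu)&:=W\big(\hat\T^g(\mathcal P(x),\nu),\hat\T^{g'}(\mathcal P(x),\nu)\big).
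\end{align*}
Then $|\hat e_g-e_{f,g}|\le(\kappa+1)\rho=\eta$. All the kernels are products, so Lemma~\ref{lem:test} and~\eqref{eq:E1} give
\begin{equation}\label{eq:sandwich}
\tfrac12\|\hat e_{g,g'}\|_v^2-\|\hat e_{g'}\|_v^2-\eta^2\le\Upsilon_v(g,g')\le\|\hat e_g\|_v^2+\eta^2.
\end{equation}
Choose $g_0\in\mathcal G$ with $\Delta(f,g_0)\le\eta$. By~\eqref{eq:E2}, $\|\hat e_{g_0}\|_v\le3\eta$ for all $v$. The optimal value of~\eqref{eq:sop} is thus at most $10\eta^2$. Now~\eqref{eq:sandwich} for the pair $(g^*,g_0)$ gives $\|\hat e_{g^*,g_0}\|^2_v\le40\eta^2$. Therefore $\|e_{f,g^*}\|_v\le7\eta+3\eta+\eta$, and~\eqref{eq:E2} gives $\Delta(f,g^*)\le12\eta$. Theorem~\ref{thm:close} completes the proof.
\end{proof}

\section{Data-Driven Guarantee for Dissipative Networks}

We now construct a dictionary for $\DD$ with $\log|\mathcal G|\le CM^2$. This is the same order as for linear networks. Call a law $\mu$ on $X$ \emph{$b$-concentrated} if
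\[
\int e^{t(F-\int F\,d\mu)}\,d\mu\le e^{bt^2/2}
\]
for all $t\in\R$ and all $F$ that are $1$-Lipschitz for the \emph{unnormalized} norm $\|\cdot\|$. The covariance of such a law is at most $bI$. We first show that the state distributions are close to laws of this kind.

\begin{lemma}\label{lem:smooth}
For each $\theta>0$ there is $b>0$, independent of $M$, with the following property. For all $f\in\CC$ and $|w|\le H$, some $b$-concentrated law $\mu$ satisfies $W(\mu,\mu_w^f)\le\theta$.
\end{lemma}
\begin{proof}
Let $\tilde\T(x,\nu)$ be the law of the Euclidean projection onto $X$ of $f(x,\nu,\varsigma)+s\zeta$, where $\zeta$ is an independent standard Gaussian vector. Then
\[
W\big(\tilde\T(x,\nu),\T^f(x,\nu)\big)\le s\sqrt n,\qquad W\big(\tilde\T(x,\nu),\tilde\T(y,\nu)\big)\le\kappa\|x-y\|_M .
\]
So $\mu:=\tilde\T_w(0)$ is within $H\kappa^Hs\sqrt n$ of $\mu_w^f$. Choose $s$ to make this equal to $\theta$.

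The convolution of $\mathcal N(0,s^2I)$ with any law on the unit ball satisfies a logarithmic Sobolev inequality whose constant depends only on $s$~\cite{CCN}. This inequality passes to products with the same constant, and it implies sub-Gaussian concentration of Lipschitz functions~\cite[Chapter~5]{Led}. Since the projection is $1$-Lipschitz, every $\tilde\T(x,\nu)$ is $b_0$-concentrated with $b_0=b_0(s)$. Along the perturbed chain, conditional expectations of a $1$-Lipschitz function are $\kappa^H$-Lipschitz in the current state. Applying the concentration bound to each martingale increment gives $b=H\kappa^{2H}b_0$.
\end{proof}

The next lemma turns a trace bound into a bound on the number of relevant directions. It is related to active subspaces~\cite{CDW}, whose error estimates use a Poincar\'e inequality for conditional laws. We have no such inequality, and instead choose the place at which the spectrum is cut.

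\begin{lemma}\label{lem:index}
Let $b,\tau,\theta>0$, and let $\mu$ be $b$-concentrated with mean $\bar x$. Let $\mathscr F_\tau$ be the set of functions $F:X\to[0,1]$ that satisfy $|F(x)-F(y)|^2\le(x-y)^\top Q(x-y)$ for some $Q\succeq0$ with $\tr Q\le\tau$. There is $r_0=r_0(b,\tau,\theta)$ such that each $F\in\mathscr F_\tau$ satisfies
\begin{equation}\label{eq:index}
\big\|F-G(A(\cdot-\bar x))\big\|_{L^2(\mu)}\le4\theta
\end{equation}
for some $A\in\R^{r_0\times nM}$ with $\|A\|_F^2\le\tau$ and some $1$-Lipschitz $G:\R^{r_0}\to[0,1]$. Moreover, $\mathscr F_\tau$ is covered by $e^{CM}$ balls of radius $7\theta$ in $L^2(\mu)$, where $C=C(n,b,\tau,\theta)$.
\end{lemma}
\begin{proof}
All Lipschitz constants in this proof are Euclidean. Extend $F$ to $\R^{nM}$ by
\[
x\mapsto\min\Big\{1,\inf_{y\in X}\big(F(y)+\|Q^{1/2}(x-y)\|\big)\Big\},
\]
which preserves the hypothesis. Put
\[
R:=\frac{\sqrt{b\tau}}{\theta},\qquad B:=2+\frac{2R}{\theta},\qquad\vartheta:=\frac{\theta^2}{4b\log B},\qquad r_0:=\lceil e^{\tau/\vartheta}\rceil .
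\]
Let $q_1\ge q_2\ge\dots$ be the eigenvalues of $Q$, with orthonormal eigenvectors $v_j$, and let $q_{nM+1}:=0$. Let $r\ge0$ be the least integer with $(r+1)q_{r+1}\le\vartheta$. Then $q_j>\vartheta/j$ for $j\le r$. Hence $\tau\ge\vartheta\log(r+1)$, and so $r\le r_0$.

Let $A$ have the rows $\sqrt{q_j}\,v_j^\top$ for $j\le r$, and let $\Pi$ be the projection onto $\{v_1,\dots,v_r\}^\perp$. For $z\in\R^r$ define
\[
\Psi(z,x):=F\Big(\bar x+\sum_{j\le r}\frac{z_j}{\sqrt{q_j}}v_j+\Pi(x-\bar x)\Big),\qquad G(z):=\int\Psi(z,x)\,\mu(dx).
\]
Then $F(x)=\Psi(A(x-\bar x),x)$. The function $\Psi$ is $1$-Lipschitz in $z$ and $\sqrt{q_{r+1}}$-Lipschitz in $x$. Thus $Y_z:=\Psi(z,\cdot)-G(z)$ is sub-Gaussian under $\mu$ with variance proxy $bq_{r+1}$. If $q_{r+1}=0$ it vanishes. Otherwise $\int\exp(Y_z^2/(4bq_{r+1}))\,d\mu\le\sqrt2$.

Take a $\theta$-net $\mathcal N$ of the ball of radius $R$ in $\R^r$, with $|\mathcal N|\le B^r$. By Jensen's inequality,
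\[
\int\max_{z\in\mathcal N}Y_z^2\,d\mu\le4bq_{r+1}\log(\sqrt2B^r)\le4b(r+1)q_{r+1}\log B\le\theta^2 .
\]
For every $x\in X$,
\[
|F(x)-G(A(x-\bar x))|\le\mathbf 1\{\|A(x-\bar x)\|>R\}+2\theta+\max_{z\in\mathcal N}|Y_z(x)|.
\]
Since $\int\|A(x-\bar x)\|^2d\mu\le b\tau$, the indicator has $L^2(\mu)$ norm at most $\theta$. This proves~\eqref{eq:index}, after padding $A$ with zero rows.

For the covering, replace $A$ by a nearest point of a $(\theta/\sqrt b)$-net of the Frobenius ball of radius $\sqrt\tau$. There are at most $B^{r_0nM}$ choices, and the error grows by at most $\theta$. By the Arzel\`a--Ascoli theorem, finitely many continuous $[0,1]$-valued functions approximate every possible $G$ within $\theta$ on the ball of radius $R$. Their number does not depend on $M$, and replacing $G$ by one of them adds at most $2\theta$.
\end{proof}

\begin{lemma}\label{lem:part}
Let $\theta>0$, $g_0\in\CC$, $|w|\le H$ and $\nu\in U$. Then $\DD$ has a partition into at most $e^{CM^2}$ classes such that $\|e_{f,g}(\cdot,\nu)\|_{L^2(\mu_w^{g_0})}\le\theta$ whenever $f$ and $g$ lie in the same class. The constant $C$ does not depend on $g_0$, $w$ or $\nu$.
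\end{lemma}
\begin{proof}
Let $s:=\theta/(6\kappa)$ and $\tau:=\kappa^2n/s^2$. By Lemma~\ref{lem:smooth}, choose a $b$-concentrated law $\mu$ within $s$ of $\mu_w^{g_0}$. The laws on $X_\circ$ form a compact space under $W_\circ$; fix an $s$-net $\pi_1,\dots,\pi_K$ of it.

For each $f\in\DD$, fix matrices $Q_i$ as in Lemma~\ref{lem:basic}(a), and call $i$ \emph{heavy} if $\tr Q_i>\tau$. At most $s^2M$ indices are heavy. For every other $i$, the functions
\[
F^f_{i,a}(x):=W_\circ\big(\T^f_i(x,\nu),\pi_a\big),\qquad a=1,\dots,K,
\]
belong to $\mathscr F_\tau$. By Lemma~\ref{lem:index}, cover $\mathscr F_\tau$ by $e^{C'M}$ balls of radius $s/(2K)$ in $L^2(\mu)$. Label $f$ by its set of heavy indices and by one ball containing each $F^f_{i,a}$. There are at most $2^Me^{C'KM^2}$ labels.

Let $f$ and $g$ have the same label, and let $i$ not be heavy. Passing through a net point nearest to $\T_i^f(x,\nu)$ gives
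\[
W_\circ\big(\T_i^f(x,\nu),\T_i^g(x,\nu)\big)\le2s+\sum_{a=1}^K\big|F^f_{i,a}(x)-F^g_{i,a}(x)\big|.
\]
The right-hand side has $L^2(\mu)$ norm at most $3s$. Averaging over all $i$, we get $\|e_{f,g}(\cdot,\nu)\|^2_{L^2(\mu)}\le9s^2+s^2$. By~\eqref{eq:transfer}, the norm in $L^2(\mu_w^{g_0})$ is at most $4s+2\kappa s\le\theta$.
\end{proof}

Lemma~\ref{lem:part} concerns a given state distribution, whereas $\Delta(f,g)$ involves the unknown ones generated by $f$. The proof of our main result handles this one time step after another.

\begin{theorem}\label{thm:diss}
Fix $X_\circ$, $m$, $\alpha$, $\kappa$ and $\eps$, and let $H,c,\delta_M$ be as in~\eqref{eq:par}. There is a constant $C$ such that, for all $M\ge1$ and $\beta\in(0,1)$, one trajectory with
\[
N\le C\Big(M+\frac{\log(1/\beta)}{M}\Big)
\]
transitions suffices in the following sense. There is a dictionary for which, for every $f\in\DD$ and every initial state of the experiment, program~\eqref{eq:sop} yields an $(\eps,\delta_M,H)$-abstraction of $f$ with probability at least $1-\beta$. Here $\delta_M=2m^{H+1}e^{-cM}$, and the abstraction has $O(\eps^{-n})$ states per subsystem, independently of $M$.
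\end{theorem}
\begin{proof}
Let $\theta:=\eta(3\kappa)^{-H-1}$, $a_0:=0$ and $a_{j+1}:=\theta+3\kappa a_j$, so that $a_{H+1}\le\eta$. We construct successively finer partitions $\mathscr P_0,\dots,\mathscr P_{H+1}$ of $\DD$ such that
\begin{equation}\label{eq:ind}
W(\mu_w^f,\mu^g_w)\le a_j\quad\text{for all }w\in U^j\text{ and all }f,g\text{ in one class of }\mathscr P_j.
\end{equation}
The trivial partition serves as $\mathscr P_0$. Given $\mathscr P_j$, pick a member $g_0$ of each class. Refine that class by the $m^{j+1}$ partitions of Lemma~\ref{lem:part} that belong to $g_0$ and to the pairs $(w,\nu)\in U^j\times U$. If $f,g$ lie in the same new class, then~\eqref{eq:transfer} and~\eqref{eq:ind} give
\begin{equation}\label{eq:step}
\|e_{f,g}(\cdot,\nu)\|_{L^2(\mu^f_w)}\le\theta+2\kappa a_j .
\end{equation}
Compare both $\mu^f_{w\nu}$ and $\mu^g_{w\nu}$ with the law obtained by applying $\T^g(\cdot,\nu)$ to $\mu_w^f$. By~\eqref{eq:step} and~\eqref{eq:forget}, the two distances are at most $\theta+2\kappa a_j$ and $\kappa a_j$. This proves~\eqref{eq:ind} for $j+1$.

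By~\eqref{eq:step} with $j=H$, we have $\Delta(f,g)\le\eta$ within each class of $\mathscr P_{H+1}$. One member from each class thus forms a dictionary, and $\log|\mathcal G|\le\sum_{j=0}^Hm^{j+1}CM^2$. Theorem~\ref{thm:select} now gives the claim.
\end{proof}

\section{Data-Driven Guarantee without Compositional Conditions}\label{sec:contr}

A network that is only contractive need not obey the trace bound. We describe its state as a function of the recent noise instead. Contraction bounds the total influence of the noise variables, which permits a low-degree truncation as in~\cite{LMN}. To deal with arbitrary noise, we first draw a finite table of noise values and then freeze it, a device familiar from~\cite{NJ}.

\begin{theorem}\label{thm:contr}
Fix $X_\circ$, $m$, $\alpha$, $\kappa$, $\eps$ and $\sigma$. The conclusion of Theorem~\ref{thm:diss} holds for the class $\CC(\sigma)$ with
\[
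N\le C\Big(M^D+\frac{\log(1/\beta)}{M}\Big),\qquad D:=\Big\lfloor\frac{600\,\kappa^4\sigma^2}{(1-\alpha)\eta^2}\Big\rfloor\le\frac{10^6\kappa^6}{(1-\alpha)^3}\,\frac{\sigma^2}{\eps^2}.
\]
\end{theorem}
\begin{proof}
The bound on $D$ follows from $1-\lambda\ge(1-\alpha)/2$. Fix $w=(\nu_0,\dots,\nu_{H-1})$ and $\nu=\nu_H$. We shall give the networks of $\CC(\sigma)$ at most $e^{CM^{D+1}}$ different labels, in such a way that equal labels imply $\|e_{f,g}(\cdot,\nu)\|_{L^2(\mu_w^f)}\le\eta$. Combining the labels for all $(w,\nu)$ then yields a dictionary with $\log|\mathcal G|\le CM^{D+1}$, and Theorem~\ref{thm:select} applies. Put
\[
\theta:=\frac{\eta}{10\kappa},\qquad\gamma:=\frac{\eta}{20H\kappa^{H+1}},\qquad J:=\frac{\kappa^2\sigma^2}{1-\alpha},
\]
so that $D=\lfloor6J/\theta^2\rfloor$.

\emph{Step 1: a finite noise alphabet.} Partition $X_\circ$ into $K$ cells of diameter at most $s$. By comparing cell masses, the empirical law $\pi_q$ of $q$ independent samples from any law $\pi$ satisfies $\EE W_\circ^2(\pi,\pi_q)\le s^2+\sqrt{K/q}$. Fix $s$ and then $q$, independently of $M$, so that this is at most $\gamma^2/(3(H+1))$.

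Draw a table of independent noise values $\varsigma_{i,k,a}$ for $i\le M$, $0\le k\le H$ and $a\le q$. Let $u=(u_{i,k})$ be uniform on $\{1,\dots,q\}^{M(H+1)}$. Let $Y_k(u)$ be the trajectory of $f$ from $0$ under the inputs $\nu_k$ and the noise values $\varsigma_{i,k,u_{i,k}}$. For a fixed table it is a Markov chain. Its kernel $\mathsf R_k(x)$ at time $k$ is the product over $i$ of the empirical laws of $(f_i(x,\nu_k,\varsigma_{i,k,a}))_{a\le q}$. Since $Y_k$ does not depend on the table entries of time $k$, the quantity
\[
\mathcal E:=\sum_{k=0}^H\EE_uW^2\big(\T^f(Y_k,\nu_k),\mathsf R_k(Y_k)\big)
\]
has mean at most $\gamma^2/3$ over the table.

\emph{Step 2: total influence.} Let $u^{(i,k)}$ be $u$ with the entry $(i,k)$ resampled. For a function $Z$ of $u$, set
\[
\Inf(Z):=\frac12\sum_{i,k}\EE\big\|Z(u)-Z(u^{(i,k)})\big\|_M^2,
\]
with the table held fixed. Now fix $u\ne u^{(i,k)}$ and average over the table. The two trajectories have independent noise values at $(i,k)$ and common ones elsewhere. At time $k+1$ they differ in block $i$ only, and their mean squared distance in $\|\cdot\|_M$ is at most $2\sigma^2/M$. By Lemma~\ref{lem:basic}(b), it is at most $2\kappa^2\alpha^{l-k-1}\sigma^2/M$ at any time $l>k$. Hence each $\Inf(Y_l)$ has mean at most $J$.

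Let $Z^f:=(Y_H,Y_{H+1})$. By Markov's inequality we can fix, for each $f$, a table such that
\begin{equation}\label{eq:table}
\mathcal E\le\gamma^2,\qquad\Inf(Z^f)\le6J .
\end{equation}

\emph{Step 3: labels.} Consider the Hilbert space of maps $u\mapsto Z(u)\in\R^{2nM}$ with the norm $\|Z\|_2^2:=\EE_u\|Z\|_M^2$. The Efron--Stein decomposition~\cite[Chapter~8]{OD} writes $Z=\sum_SZ_S$, where $S$ runs over sets of entries of $u$. The components lie in mutually orthogonal subspaces of dimension $2nM(q-1)^{|S|}$, and $\Inf(Z)=\sum_S|S|\,\|Z_S\|_2^2$. By~\eqref{eq:table}, $Z^f$ is within $\sqrt{6J/(D+1)}\le\theta$ of its projection onto the components with $|S|\le D$. This projection has norm at most $\sqrt2$, and it lies in a space of dimension at most $2nM(qM(H+1))^D$ that does not depend on $f$. Label $f$ by a nearest point to this projection in a $\theta$-net of the ball of radius $\sqrt2$ of that space. There are at most $e^{CM^{D+1}}$ labels, and equal labels imply $\|Z^f-Z^g\|_2\le4\theta$.

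\emph{Step 4: comparison.} Let $f$ and $g$ have the same label, and mark their chains by superscripts. Given the entries of $u$ before time $H$, the pair $(Y^f_{H+1},Y^g_{H+1})$ couples $\mathsf R^f_H(Y^f_H)$ and $\mathsf R^g_H(Y^g_H)$. Apply the triangle inequality along
\[
\T^f(Y^f_H,\nu),\quad\mathsf R^f_H(Y^f_H),\quad\mathsf R_H^g(Y^g_H),\quad\T^g(Y_H^g,\nu),\quad\T^g(Y^f_H,\nu).
\]
This gives
\[
\big(\EE_ue_{f,g}^2(Y^f_H,\nu)\big)^{1/2}\le\gamma+4\theta+\gamma+4\kappa\theta .
\]
By~\eqref{eq:table}, \eqref{eq:forget} and induction on time, the law of $Y_H^f$ is within $H\kappa^H\gamma$ of $\mu_w^f$. Therefore~\eqref{eq:transfer} yields
\[
\|e_{f,g}(\cdot,\nu)\|_{L^2(\mu_w^f)}\le8\kappa\theta+4H\kappa^{H+1}\gamma=\eta.\qedhere
\]
\end{proof}

\section{Lower Bounds on the Amount of Data}

For the lower bounds we grant much stronger access to the network. A \emph{procedure with $N$ queries} chooses $N$ triples $(x,\nu,\varsigma)$, adaptively and possibly at random, observes each $f(x,\nu,\varsigma)$ exactly, and returns a finite MDP. This covers trajectories, resets and replayed noise. Fix any warm-up $H\ge1$. The procedure \emph{$\eps$-learns} a class if, for every member, it returns an $(\eps,\frac14,H)$-abstraction with probability at least $\frac34$. For large $M$, Theorems~\ref{thm:diss} and~\ref{thm:contr} provide such procedures with $H$ as in~\eqref{eq:par}.

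Let $h:=\lfloor M/2\rfloor$. We call subsystems $1,\dots,h$ \emph{sources} and $h+1,\dots,2h$ \emph{receivers}. A remaining subsystem is mapped to $0$. Let $y(x)\in[-\frac12,\frac12]^h$ collect the first coordinates of the sources, and let $\sat$ be the entrywise projection onto $[-\frac12,\frac12]$. We use the following observation repeatedly:
\begin{itemize}
\item[$(\ast)$] Suppose that the sources do not depend on the state, that each receiver is a $1$-Lipschitz function of $d_i=\mathcal M_ix$, and that $\|\mathcal M\|\le\lambda$. Then \eqref{eq:storage}--\eqref{eq:lmi} hold with $\mathcal S_i=\|x_i-y_i\|^2$ and $\mathcal Z_i=\operatorname{diag}(I,-\alpha I)$.
\end{itemize}
Lipschitz constants in this section are Euclidean. The exponent in the next theorem has the same order as in the static entropy bound of~\cite{BK}. A cutoff that keeps a random function globally Lipschitz is also used in~\cite{Liu}.

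\begin{theorem}\label{thm:low}
For all sufficiently large $M$, the following statements hold.

\emph{(a)} If $\eps\le\lambda/1280$, then $\eps$-learning $\DD$ requires $N\ge h/16-1$ queries.

\emph{(b)} If $D_0:=\lfloor\alpha\sigma^2/(1280\,\eps)^2\rfloor\ge1$, then $\eps$-learning $\CC(\sigma)$ requires $N\ge\frac1{16}\binom h{D_0}-1$ queries.
\end{theorem}
\begin{proof}
In case (a), put $D_0:=1$ and $\sigma:=1$. In both cases $a:=\lambda\sigma/(32\sqrt{D_0})$ satisfies $40\eps\le a\le1/32$. For $s\in\R^h$ define
\[
\Phi(s):=\binom h{D_0}^{-1/2}\Big(\prod_{j\in S}s_j\Big)_{S\subset\{1,\dots,h\},\,|S|=D_0},\qquad F(s):=\Gamma\Phi(s),
\]
where $\Gamma$ is an $h\times\binom h{D_0}$ matrix of independent standard Gaussians. Each source moves to $\pm\frac\sigma2\mathbf e$ with equal probabilities. Receiver $h+i$ moves to $\sat(aG_i(z))\mathbf e$, where $z:=2y(x)/\sigma$. In case (a) we take $G:=F$. In case (b) we take
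\[
G(z):=\chi(z)\,F\big(\sin\tfrac{\pi z}2\big),\qquad\chi(z):=\Big(1-\sqrt{D_0/h}\,\big\|\cos\tfrac{\pi z}2\big\|\Big)_+,
\]
with $\sin$ and $\cos$ applied entrywise. In both cases $G=F$ on $\{\pm1\}^h$.

\emph{Step 1: the network belongs to the class with probability $1-o(1)$.} By standard Gaussian bounds~\cite{Ver}, a standard Gaussian $h\times h$ matrix has norm at most $4\sqrt h$, and a standard Gaussian vector in $\R^h$ has norm at most $3\sqrt h$, each with probability at least $1-e^{-2h}$. In case (a), $(\ast)$ then applies with the scalar inputs $d_{h+i}=aF_i(z)$, because $\|\mathcal M\|\le8a\le\lambda$.

In case (b), fix $\xi\in\{\pm1\}^h$. Since $\|\Phi(\xi)\|=1$, the vector $F(\xi)$ is standard Gaussian. The rows of the Jacobian $F'(\xi)$ are independent centred Gaussians with covariance
\[
\Big(\frac{D_0}h-\omega\Big)I+\omega\,\xi\xi^\top,\qquad\omega:=\frac{D_0(D_0-1)}{h(h-1)}.
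\]
Thus, with probability at least $1-2^{h+1}e^{-2h}$, all vertices $\xi$ satisfy $\|F(\xi)\|\le3\sqrt h$, and $F'(\xi)$ has norm at most $4\sqrt{D_0}$ on $\xi^\perp$. Euler's identity gives $F'(\xi)\xi=D_0F(\xi)$. Splitting a vector $v$ along $\xi$ and $\xi^\perp$, we obtain
\begin{equation}\label{eq:jac}
\|F(s)\|\le3\sqrt h,\qquad\|F'(s)v\|\le4\sqrt{D_0}\,\|v\|+\frac{3D_0}{\sqrt h}\sum_j|v_j|
\end{equation}
at every vertex $s$. The maps $F$ and $F'$ are affine in each variable separately, so~\eqref{eq:jac} extends to $[-1,1]^h$ by convexity.

The derivative of $\sin\frac{\pi z}2$ in a unit direction is a vector $v$ with $\|v\|\le\frac\pi2$. Where $\chi(z)>0$, the Cauchy--Schwarz inequality also gives $\sum_j|v_j|\le\frac\pi2\sqrt{h/D_0}$. The function $\chi$ is $\frac\pi2\sqrt{D_0/h}$-Lipschitz. By the product rule, $G$ is Lipschitz with constant $\frac\pi2(4+3+3)\sqrt{D_0}\le16\sqrt{D_0}$. For each noise value, the network map is therefore Lipschitz with constant $32a\sqrt{D_0}/\sigma=\lambda$. So it belongs to $\CC(\sigma)$ with $\mathcal V=\|x-y\|^2$.

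\emph{Step 2: an abstraction predicts the receivers.} Suppose that a procedure $\eps$-learns the class and that $N+1\le\frac1{16}\binom h{D_0}$. Run it on the random network. Then start the network from $0$ at time $-H$, with fresh noise and a constant input. At time $0$ the sources carry a uniform sign vector $\xi$. At time $1$ the first coordinates of the receivers equal $\sat(aF(\xi))$, under any coupling. Draw $\hat x(1)$ from $\hat\T(\mathcal P(x(0)),\nu)$, and let $\hat y$ collect its corresponding coordinates. Since $\eps\sqrt M\le a\sqrt h/20$, Definition~\ref{def:abs} with $\mathcal T=1$ gives
\[
\PP\big\{\|\sat(aF(\xi))-\hat y\|\le a\sqrt h/20\big\}\ge\tfrac9{16}-o(1).
\]
The entries of $F(\xi)$ are independent standard Gaussians, and saturation affects only those of modulus above $16$. By the law of large numbers, $\|\sat(aF(\xi))-aF(\xi)\|\le a\sqrt h/20$ with probability $1-o(1)$. Hence
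\begin{equation}\label{eq:pred}
\PP\big\{\|F(\xi)-\hat y/a\|\le\sqrt h/10\big\}\ge\tfrac9{16}-o(1).
\end{equation}

\emph{Step 3: such a prediction is impossible.} Each answer to a query depends on $\Gamma$ only through one vector $\Gamma\Phi(s)$, with $s$ determined by the query. The same is true of $x(0)$. Reveal these $N+1$ vectors, and let $V$ be the span of the corresponding $\Phi(s)$. By induction over the queries, the restriction of $\Gamma$ to $V^\perp$ is still standard Gaussian, conditionally on everything revealed and on $\xi$ and $\hat y$.

The vector $\xi$ is independent of $V$, and $\EE\,\Phi(\xi)\Phi(\xi)^\top=\binom h{D_0}^{-1}I$. The squared norm of the projection of $\Phi(\xi)$ onto $V$ thus has mean at most $\frac1{16}$. It exceeds $\frac12$ with probability at most $\frac18$. Otherwise, $F(\xi)$ is conditionally Gaussian with covariance at least $\frac12I$, so its density is at most $\pi^{-h/2}$. A ball of radius $\sqrt h/10$ has volume at most $(2\pi e/100)^{h/2}$. The probability in~\eqref{eq:pred} is therefore at most $\frac18+(e/50)^{h/2}$, a contradiction for large $M$.
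\end{proof}

In part (a), the coupling matrix is the only unknown. By Theorem~\ref{thm:diss}, not knowing the nonlinearities, the noise laws and the certificate either costs only a factor independent of $M$. We finally show that two restrictions of Definition~\ref{def:net} cannot simply be dropped.

\begin{proposition}\label{prop:nec}
Let $\eps<\lambda/16$ and $M\ge2$. Then $\eps$-learning dissipative networks requires $N\ge e^{h/8}/16-1$ queries in each of the following settings:

\emph{(a)} $U=\{\pm1\}^M$, and $f_i$ depends on the input only through $\nu_i$;

\emph{(b)} there is a single input value, but the subsystems may share one noise variable.
\end{proposition}
\begin{proof}
(a) Source $i$ moves to $\frac12\nu_i\mathbf e$. In the network $f^0$, the receivers move to $0$. For $v\in\{\pm1\}^h$, in the network $f^v$ they move to $(d-\lambda/4)_+\mathbf e$, where $d:=\lambda v^\top y(x)/h$. All these networks are dissipative by $(\ast)$. For uniform $v$, Hoeffding's inequality shows that a fixed query distinguishes $f^v$ from $f^0$ with probability at most $e^{-h/8}$. If $N<e^{h/8}/2$, some finite MDP is therefore an $(\eps,\frac14,H)$-abstraction of both $f^0$ and some $f^v$.

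Start from $0$, and give the sources the input $-v$ before time $-1$ and the input $v$ at time $-1$. Both networks reach the same $x(0)$, so $\hat x(1)$ has the same law for both under a common input. At time $1$ their receivers differ by $\frac\lambda4\sqrt{h/M}>2\eps$ in $\|\cdot\|_M$. That law would thus give probability at least $\frac34$ to each of two disjoint sets, which is impossible.

(b) Greedy selection and Hoeffding's inequality give a set $\mathcal K\subset\{\pm\frac12\}^h$ of at least $e^{h/8}$ points at mutual distance at least $\sqrt h/2$. The sources jointly move to a uniform point of $\mathcal K$, placed along $\mathbf e$. For independent fair bits $\beta_\zeta\in\{0,1\}$, every receiver moves to
\[
\max_{\zeta\in\mathcal K}\ \beta_\zeta\,\lambda\Big(\frac14-\frac{\|y(x)-\zeta\|}{\sqrt h}\Big)_+\mathbf e .
\]
Here $(\ast)$ applies with $d_i=\lambda y(x)/\sqrt h$. The bumps are disjoint, so each query reveals at most one bit, and so does $x(0)$. If the bit of the sources' position at time $0$ has not been revealed, the receivers at time $1$ are predicted within $\eps$ with probability at most $\frac12$. Hence $\frac9{16}\le\frac12+(N+1)/|\mathcal K|$.
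\end{proof}

\section{Case Study: Room Temperature Network}

We apply the results to a building whose floor plan is unknown. Let $X_\circ=[-\frac12,\frac12]$, let $U$ consist of $m$ cooling patterns, and let
\[
x_i(k+1)=\sat\Big(\varphi_i\big(x_i(k),\nu(k),\varsigma_i(k)\big)+\psi_i\big(d_i(k)\big)\Big),\qquad d_i=\mathcal M_ix\in\R^{p_i}.
\]
The map $\varphi_i$ describes room $i$ and its cooler, and is $a$-Lipschitz in $x_i$. The heat exchange $\psi_i$ is $1$-Lipschitz for the Euclidean norm, and $\|\mathcal M\|\le b$. Only the numbers $a,b>0$ are known, and $a+b<1$.

For two states $x,y$ with internal inputs $d,d'$, and a common input and noise, the Cauchy--Schwarz inequality gives
\begin{align*}
|x_i^+-y_i^+|^2&\le\big(a|x_i-y_i|+\|d_i-d_i'\|\big)^2\\
&\le(a+b)^2|x_i-y_i|^2+\frac{a+b}b\Big(\|d_i-d_i'\|^2-b^2|x_i-y_i|^2\Big).
\end{align*}
Condition~\eqref{eq:lmi} becomes $\mathcal M^\top\mathcal M\preceq b^2I$, which holds. The building thus belongs to $\DD$ with $\alpha=(a+b)^2$ and $\kappa=1$. By Theorem~\ref{thm:diss}, a temperature record of length $O(M)$ yields an $(\eps,\delta_M,H)$-abstraction with confidence $1-e^{-M^2}$. No room is isolated or reset, the $d_i$ are never measured, and $p_i=M$ is allowed.

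The ring of~\cite{Lav}, saturated to $X_\circ$ and restricted to $m$ cooling patterns, is a special case whenever its diagonal coefficients are nonnegative. In the notation used there, one takes $d_i=\aleph(x_{i-1}+x_{i+1})$, $b=2\aleph$ and $a=1-2\aleph-\digamma$.

\section{Conclusion}

We studied finite MDP abstractions of networks with bounded subsystems, independent noises, a fixed number of input values and an unknown interconnection. At a fixed small root-mean-square accuracy, the optimal number of observed transitions is of order $M$ if an incremental dissipativity certificate exists. It is $M^{\Theta(\sigma^2/\eps^2)}$ if the network is only known to contract in mean square. One trajectory attains both rates, and resets or replayed noise do not improve them. Our constant in the linear bound grows very quickly as $\eps$ decreases, and our dictionaries are obtained by covering arguments. The optimal dependence on $\eps$ in the dissipative case and the existence of an efficient estimator remain open.

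\end{document}
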